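# Information Is Not Attainability: A Hidden Radius in the Coupled Minimax Risk of Reduced Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sequence experiments can have the same Fisher information everywhere and different minimax risks for the same linear target. Zhu, Shao, Liu and Hu (2026) express the limiting risk of a truncated experiment over a Sobolev ball through its information and omitted radius, assuming that suitable coordinate estimators exist. We determine how far this assumption can be removed when each coordinate is sampled $T$ times from one regular channel. For target weights $q\in\ell^2$, their formula holds for every such channel if and only if $\sum_j|q_j|/\sqrt{\log(3+1/|q_j|)}<\infty$. Otherwise some channel with constant information has risk of larger order than $T^{-1/2}$, even under full observation. We also give a necessary and sufficient criterion for each modulus of continuity of the Hellinger derivative. For Sobolev order $\beta$ and $|q_j|\sim j^{-\gamma}$ with $1/2<\gamma<1$, the critical Hölder exponent is $2(1-\gamma)/(2\beta+1)$. For these weights and a family of Gaussian channels with a regularly varying cusp, we find the exact risk at and beyond the boundary. At the boundary, the frontier gains a second radius, carried by coordinates that are observed. As a consequence, three channels with the Poisson information have lossless omission thresholds that are respectively positive and finite, zero, and infinite.

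## 1 Introduction

Every coordinate of a sequence model may be efficiently estimable while a weighted sum of the coordinates is not. Sampling errors add in squares and biases add in absolute value, but Fisher information measures only the former. We determine when the accumulated bias can always be removed, and we calculate its exact cost in a family of models where it cannot.

### 1.1 Motivating settings

**Many strata with a common response curve.** A weighted total of stratum effects is often measured through a nonlinear response. Zhu et al. (2026) treat a Bernoulli-logistic response for Sobolev order $\beta\ge1/2$, and a nonlinear Student-$t_5$ location model for the summable weights $j^{-3/2}$. Both restrictions are used to control accumulated bias. It is natural to ask whether such restrictions come from the proof or from the problem.

**Resolution planned from information.** Their theory also tells a designer how many coordinates may be omitted without increasing the minimax constant. The channel enters that calculation only through its information function. Using it requires knowing when two channels with the same information tolerate the same omission.

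### 1.2 Statistical problem and contribution

Let $Q(\theta)=\sum_jq_j\theta_j$ on $\Theta=\{\theta:\|\theta\|_\beta^2=\sum_jj^{2\beta}\theta_j^2\le L^2\}$. Write $R_F^*(T)$ for the minimax absolute risk when the first $k_T$ coordinates are observed, and $R_E^*(T)$ when all are observed. With $I$ the information per observation and $Z\sim N(0,1)$, put

$$
B_k=L\Big(\sum_{j>k}q_j^2j^{-2\beta}\Big)^{1/2},\qquad V(u)^2=\sum_j\frac{q_j^2}{I(u_j)},\qquad z(u)=1-\frac{\|u\|_\beta^2}{L^2},\qquad G(v,a)=\mathbb E|vZ+a|.
$$

Here $G$ is the scalar interval risk of Tetenov (2012). When $\sqrt TB_{k_T}\to b<\infty$, Theorem 4 of Zhu et al. (2026) gives

$$
\sqrt T\,R_F^*(T)\longrightarrow H(b)=\sup_{u\in\Theta}G\{V(u),\,b\sqrt{z(u)}\}.\tag{1}
$$

Two of its conditions describe the model: a summable bound on inverse information (N1), and local asymptotic normality, or LAN (N2). The third, (N3), assumes efficient coordinate estimators with controlled variances and negligible total bias. We ask what remains true without (N3).

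Information bounds can be unattainable in infinite-dimensional models (Ritov and Bickel, 1990). Smoothness thresholds for general functionals of a Gaussian mean are due to Ibragimov, Nemirovskii and Khas'minskii (1987), Nemirovskii (1990), and Koltchinskii and Zhilova (2021). Those thresholds range over all functionals of a given smoothness. Here the target is fixed and linear, and the model is a product of copies of one regular one-parameter family.

In mean coordinates, our problem concerns a weighted additive functional. The pairing of unbiased approximation with moment-matching priors comes from Lepski, Nemirovski and Spokoiny (1999) and from Cai and Low (2011), who obtain an exact constant for the average absolute value of bounded means. Collier and Comminges (2019) and Polyanskiy and Wu (2019) treat general equally weighted additive functionals up to constants; the latter use convex duality and allow an additive constraint. Zhou and Li (2019) use band-limited unbiased estimators, and Zhou, Li and Zhang (2021) develop bias correction for non-Gaussian noise. We use these ideas. The new results are the criteria for arbitrary weights and regular channels, and the exact constants under a shared Sobolev budget.

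**Smoothness and attainability.** Theorem 1 identifies a third term in the risk, alongside noise and omission. Formula (1) holds throughout a smoothness class exactly when this term is $o(T^{-1/2})$. Corollaries 2 and 3 give the resulting conditions on the weights and on the Hölder exponent.

**Exact risk and losslessness.** For polynomial weights and cusp channels, Theorem 4 gives the exact risk when the third term is not negligible. Corollary 5 deduces that the information function does not determine the lossless threshold, even among models with the root-$T$ rate.

## 2 Experiment and regularity

Fix $\beta,L>0$ and $q\in\ell^2$ with every $q_j\ne0$. A *channel* is a family $(P_t)_{|t|\le L}$ with positive densities $p_t$. It is *regular* if $t\mapsto s_t=\sqrt{p_t}$ is injective and continuously differentiable in $L^2$, with $I(t)=4\|\dot s_t\|_2^2>0$.

For each $j\le k_T$ we observe $T$ independent draws from $P_{\theta_j}$, independently over $j$. We assume $k_T\to\infty$. The value $k_T=\infty$, with $B_\infty=0$, gives the full experiment. Regularity implies (N1), and it implies (N2) by van der Vaart (1998, Theorem 7.2).

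Call a channel *attaining* if (1) holds for every cutoff sequence with $\sqrt TB_{k_T}\to b<\infty$. This includes $\sqrt TR_E^*(T)\to c_0\sup_uV(u)$, where $c_0=\sqrt{2/\pi}$. That limit is the full-risk match assumed in the losslessness results of Zhu et al.

A *modulus* is a continuous, concave, nondecreasing function $w:[0,\infty)\to[0,1]$ with $w(0)=0$ and $w\not\equiv0$. A regular channel is *$w$-smooth* if $\|\dot s_t-\dot s_{t'}\|_2\le Cw(|t-t'|)$ for some $C$. It is *$\alpha$-Hölder* if this holds with $w(x)=\min(x^\alpha,1)$. Every regular channel is $w$-smooth for some $w$.

The lower bounds use two *cusp channels*. Define $g$ and the first channel by

$$
g^{-1}(x)=x+\int_0^{x_+}w(y)\,dy,\qquad P_t^w=N\{g(t),1\}.
$$

Since $|g'(t)-g'(t')|\le w(|t-t'|)$, this channel is $w$-smooth. Its information is $g'^2\in[1/4,1]$.

The second channel has prescribed information. Let $I$ be positive and Lipschitz on $[-L,L]$ with $I(0)=1$, extend it by constants, and put $\tau(t)=\int_0^t\sqrt I$. Supplementary Section B constructs a $C^1$ map $g_2:\mathbb R\to\mathbb C=\mathbb R^2$ with

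$$
g'^2+|g_2'|^2=1,\qquad |g_2(x)|\le e^{-1/|x|}.\tag{2}
$$

Let $P_t^{w,I}$ be the normal law on $\mathbb R^3$ with mean $(g,g_2)\{\tau(t)\}$ and identity covariance. It is regular with information $I$, though it need not be $w$-smooth. Both cusp channels are defined for all real $t$.

## 3 Attainability boundary: channel smoothness and target weights

At coordinate $j$, bias correction can resolve features of the channel somewhat finer than the noise level. The relevant scale is

$$
\delta_j=(T\ell_j)^{-1/2},\qquad \ell_j=\log(3+1/|q_j|).
$$

The target variation that can be placed below these scales is measured by

$$
D_T(w)=\sup\Big\{\sum_j|q_j|\,a_j\,w(a_j):\ a\in\Theta,\ 0\le a_j\le\delta_j\Big\}.\tag{3}
$$

**Theorem 1 (Attainability boundary).** *Let $w$ be a modulus.*

*(a) Every $w$-smooth regular channel satisfies*

$$
R_F^*(T)=O\{T^{-1/2}+B_{k_T}+D_T(w)\}.
$$

*If $\sqrt TD_T(w)\to0$, every such channel is attaining.*

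*(b) There are $c,C>0$, depending only on $\|q\|_2$, such that both $P^w$ and $P^{w,1}$ satisfy $R_E^*(T)\ge cD_T(w)-CT^{-1/2}$ for all large $T$. The order in (a) is exact for $P^w$.*

*(c) All $w$-smooth regular channels are attaining if and only if $\sqrt TD_T(w)\to0$.*

The proof is in Supplementary Section C. The term $D_T(w)$ does not depend on $k_T$, so wider coverage cannot remove it.

**Corollary 2 (Targets for which regularity suffices).** *Every regular channel is attaining if and only if*

$$
\sum_j\frac{|q_j|}{\sqrt{\log(3+1/|q_j|)}}<\infty.\tag{4}
$$

*If (4) fails, some regular channel with $I\equiv1$ has $\sqrt TR_E^*(T)\to\infty$.*

*Proof.* We have $\sqrt TD_T(w)\le w(T^{-1/2})\sum_j|q_j|\ell_j^{-1/2}$. Theorem 1(a) therefore gives sufficiency.

If (4) fails, let $A_T=\{j\le T^{1/(2\beta+2)}:\ell_j\le T\}$. Then $S_T=\sum_{j\in A_T}|q_j|\ell_j^{-1/2}\to\infty$. The sequence $a_j=\delta_j1\{j\in A_T\}$ lies in $\Theta$ for large $T$, so $\sqrt TD_T(w)\ge w(1/T)S_T$. By taking a least concave majorant, choose a modulus with $w(1/T)\ge S_T^{-1/2}$ for large $T$. Now apply Theorem 1(b) to $P^{w,1}$. ∎

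Condition (4) involves neither $\beta$ nor $L$. It fails for $q_j=1/j$. It holds for $q_j=1/\{j\log(j+1)\}$, although these weights are not summable.

For polynomial weights, put

$$
\alpha_*=\frac{2(1-\gamma)}{2\beta+1},\qquad d(\delta)=\delta^{1-\alpha_*}w(\delta).
$$

**Corollary 3 (Critical smoothness).**

*(a) Let $|q_j|\asymp j^{-\gamma}$ with $1/2<\gamma<1$. Then $D_T(w)\asymp d\{(T\log T)^{-1/2}\}$. All $w$-smooth regular channels are attaining if and only if*

$$
w(x)=o\big\{x^{\alpha_*}\sqrt{\log(1/x)}\big\},\qquad x\downarrow0.
$$

*For $\alpha$-Hölder channels this means $\alpha\ge\alpha_*$. If $\alpha<\alpha_*$, the worst order of $R_E^*(T)$ among them is $(T\log T)^{-(1+\alpha-\alpha_*)/2}$.*

*(b) Every $1/(2\beta+1)$-Hölder regular channel is attaining for every $q$. No smaller exponent has this property.*

Part (b) covers the unthinned Poisson, Bernoulli-logistic and nonlinear Student-$t_5$ channels of Zhu et al., whose Hellinger derivatives are Lipschitz. For these channels, (1) and the full-risk match need no further restriction on $\beta$ or $q$.

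## 4 Coupled risk with a hidden radius

Throughout this section, $|q_j|\sim j^{-\gamma}$ with $1/2<\gamma<1$. The modulus $w$ is regularly varying at zero with index $\alpha\in(0,1)$.

### 4.1 Three-way allocation and exact risk

Let $\mathcal N$ be the set of signed measures $\nu$ on $\mathbb R$ with total variation $\|\nu\|\le1$, with $M(\nu)=\int x^2\,d|\nu|<\infty$, and with Fourier transform vanishing on $[-1,1]$. A *profile* is a step function $y\mapsto\nu_y\in\mathcal N$ with finitely many steps and compact support in $(0,\infty)$. With $\varphi(x)=x_+^{1+\alpha}/(1+\alpha)$, define a supremum over profiles,

$$
\kappa=\sup\Big\{\int_0^\infty y^{-\gamma}\Big(\int\varphi\,d\nu_y\Big)dy:\ \int_0^\infty y^{2\beta}M(\nu_y)\,dy\le1\Big\}.\tag{5}
$$

Lemma D.1 shows that $0<\kappa<\infty$. The *hidden radius* is

$$
B_T'=\kappa L^{\alpha_*}d(\delta_\star),\qquad \delta_\star=\Big(\frac{2\beta+1}{T\log T}\Big)^{1/2}.
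$$

**Theorem 4 (Exact risk for cusp channels).** *Under the assumptions of this section, let the channel be $P^w$ or $P^{w,I}$, and let $\sqrt TB_{k_T}\to b<\infty$.*

*(a) If $\sqrt TB_T'\to b'<\infty$, then*

$$
\sqrt T\,R_F^*(T)\longrightarrow H(b,b')=\sup_{u\in\Theta}G\big[V(u),\ \rho_{b,b'}\{z(u)\}\big],
$$

*where*

$$
\rho_{b,b'}(z)=\max_{z_1,z_2\ge0,\ z_1+z_2=z}\big(b\,z_1^{1/2}+b'z_2^{\alpha_*/2}\big).\tag{6}
$$

*(b) If $\sqrt TB_T'\to\infty$, then $R_F^*(T)/B_T'\to1$.*

The Sobolev budget now has three uses. The center $u$ sets the noise. A fraction $z_1$ goes to omitted coordinates. A fraction $z_2$ goes to observed coordinates with index of order $(T\log T)^{1/(2\beta+1)}$, where it shifts the target without detectably changing the mixture law of the data. At $b'=0$ we recover (1).

**Why the bounds meet.** Consider a block of $J$ coordinates and a Fourier component of the response curve at frequency $\Omega\sqrt T$. Estimating it without bias multiplies the variance by about $e^{\Omega^2}$, which averaging over the block absorbs when $\Omega^2<\log J$. Priors that differ only above this frequency give squared Hellinger distance about $Je^{-\Omega^2}$. Both transitions occur at $\Omega^2=\log J$, which fixes $\delta_\star$. Convex duality then equates the best bias with the largest prior separation. Supplementary Section D gives the proof.

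### 4.2 Lossless tolerance at fixed information

A reduction is *lossless* if $R_F^*(T)/R_E^*(T)\to1$.

**Corollary 5 (Equal information, different thresholds).** *Let $L<1$ and $q_j=j^{-\gamma}$ with $1/2<\gamma<1$. Put $W^2=\sum_jq_j^4j^{-2\beta}$, and suppose $\sqrt TB_{k_T}\to b<\infty$. The following regular channels all have information $I(t)=1/(1+t)$.*

1. *For $\operatorname{Pois}(1+t)$, the reduction is lossless exactly when $b\le\sqrt{WL/2}$.*
2. *For $P^{w,I}$ with $w(x)=x^{\alpha_*}\sqrt{\log(1/x)}$ near zero, it is lossless exactly when $b=0$.*
3. *For $P^{w,I}$ with $w(x)=\min(x^\alpha,1)$ and $0<\alpha<\alpha_*$, it is lossless for every finite $b$.*

*In the first two cases, $\sqrt TR_E^*(T)$ has a finite positive limit.*

*Proof.* Put $V_0=\|q\|_2$. By Cauchy–Schwarz, the maximum of $V(u)^2$ on $\|u\|_\beta=s$ is $V_0^2+Ws$.

Corollary 10 of Zhu et al. (2026) states that if $V_0^2\ge WL/8$, then $H(b)=H(0)$ exactly when $b\le\sqrt{WL/2}$. The condition holds because $W\le V_0^2$. The Poisson channel is attaining by Corollary 3(b), which proves case 1.

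In case 2, Theorem 4(a) applies with $b'=\kappa L^{\alpha_*}\sqrt{\beta+1/2}>0$. The full-experiment constant is

$$
H(0,b')=\max_{0\le s\le L}G\big\{\sqrt{V_0^2+Ws},\ b'(1-s^2/L^2)^{\alpha_*/2}\big\}.
$$

Use the expansion $G(v,a)=c_0v+c_0a^2/(2v)+O(a^4)$. Moving inward from $s=L$ gains order $(L-s)^{\alpha_*}$ and loses order $L-s$. Since $\alpha_*<1$, the maximum occurs at some $s<L$.

For $b,z>0$ we have $\rho_{b,b'}(z)>\rho_{0,b'}(z)$, because $z_1^{1/2}$ has infinite slope at zero. As $G$ is strictly increasing in its second argument, $H(b,b')>H(0,b')$.

In case 3, Theorem 4(b) makes both risks asymptotic to $B_T'$. ∎

## 5 Discussion

Information and omitted radius determine the limiting risk for all regular channels precisely under (4). For other targets some smoothness is needed, and (3) says how much. At critical smoothness the root-$T$ rate can survive while the constant changes and the lossless plateau disappears.

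The necessity statements concern classes of channels, so a particular rough channel may still be attaining. We have assumed a common channel and a common sample size, which excludes coordinate-dependent thinning. The constant $\kappa$ is characterized by (5), and we have no closed form for it.

# Supplementary Material

| Main result | Section | Technical role |
|---|---|---|
| Theorems 1 and 4 | A | passing from tail bounds to a frontier |
| Theorems 1 and 4 | B | band-limited estimators, priors and prescribed information |
| Theorem 1, Corollary 3 | C | matching bounds in terms of $D_T$ |
| Theorem 4 | D | duality and the exact constant |

The positive constants $c,C$ may change from line to line. Estimators may be randomized, which does not change the minimax risk under a convex loss. A modulus satisfies $w(ax)\ge aw(x)$ for $0\le a\le1$, and $w(ax)\le(1+a)w(x)$ for $a\ge0$. Also $\min(x,1)\le Cw(x)$.

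We write $Q_{>m}(\theta)=\sum_{j>m}q_j\theta_j$ and $k'=\min(k_T,\lceil T^{1/\beta}\rceil)$. Then $B_{k'}\le B_{k_T}+L\|q\|_2/T$.

## A From tail bounds to the frontier

In this section the channel is regular, and $\rho:[0,1]\to[0,\infty)$ is continuous and nondecreasing. Put $\mathcal H[\rho]=\sup_{u\in\Theta}G[V(u),\rho\{z(u)\}]$.

**Lemma A.1 (One coordinate).** *For each $\epsilon>0$ there are uniformly bounded estimators $U_T$, based on $T$ draws from $P_t$, with $\sup_{t,T}T\,\mathbb E_t(U_T-t)^2<\infty$ and the following property. If $t_T\to t$, every weak limit of $\sqrt T(U_T-t_T)$ under $P_{t_T}$ is a mixture of centered normal laws with variances at most $(1+\epsilon)^2/I(t)$.*

*Proof.* For bounded $\psi$, the mean $\mu(t)=\mathbb E_t\psi$ is $C^1$, with

$$
\mu'(t)=2\int\psi\,s_t\dot s_t.\tag{A.1}
$$

Let $\psi$ be the score at $t_0$, truncated at a high level. Then $\mu'(t_0)$ and $\mathbb E_{t_0}\psi^2$ are both close to $I(t_0)$. Hence, on a closed neighborhood of $t_0$, we have $\mu'>0$ and $\operatorname{var}_t\psi/\mu'(t)^2\le(1+\epsilon)^2/I(t)$. Extend $\mu^{-1}$ from the image of that neighborhood to a compactly supported $C^1$ function.

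By compactness, there are finitely many such neighborhoods and an $\eta>0$ such that every ball of radius $\eta$ in $[-L,L]$ lies in one of them. Injectivity and compactness give finitely many events $A_i$ with $\max_i|P_t(A_i)-P_{t'}(A_i)|\ge c$ whenever $|t-t'|\ge\eta$.

Fit the frequencies of these events in the first $\lfloor\sqrt T\rfloor$ draws by minimum distance. By Hoeffding's inequality, this selects a neighborhood containing $t$, except with probability $O(e^{-c\sqrt T})$. Apply its $\mu^{-1}$ to the average of its $\psi$ over the remaining draws. The Lipschitz property gives the moment bound. The Lindeberg theorem and the delta method, conditional on the selection, give the limits. ∎

**Lemma A.2 (Upper transfer).** *Suppose that for each $\epsilon>0$ there is an $m$ with the following property. For every $z\in(0,1]$, some estimators $S_{T,z}$ based on coordinates $j>m$ satisfy*

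$$
\limsup_T\ \sup_{\sum_{j>m}j^{2\beta}\theta_j^2\le zL^2}\ \mathbb E\big\{\sqrt T\,|S_{T,z}-Q_{>m}(\theta)|-\rho(z)\big\}_+\le\epsilon.
$$

*Then $\limsup_T\sqrt TR_F^*(T)\le\mathcal H[\rho]$.*

*Proof.* Clip each $S_{T,z}$ to $[-B_0,B_0]$. Write $u=(\theta_1,\ldots,\theta_m,0,\ldots)$ and fix an integer $n$.

Apply Lemma A.1 to a pilot of $\lfloor T^{2/3}\rfloor$ draws from each of the first $m$ coordinates, and round the resulting estimate of $z(u)$ upward with a margin $1/n$. By Chebyshev's inequality, this gives $\hat z\in\{1/n,\ldots,1\}$ with $z(u)\le\hat z\le z(u)+3/n$, except with probability $O(T^{-2/3})$.

Compute the estimators $U_j$, $j\le m$, from the remaining draws, and estimate $Q$ by $\sum_{j\le m}q_jU_j+S_{T,\hat z}$. The scaled head error $X_T=\sqrt T\sum_{j\le m}q_j(U_j-\theta_j)$ is independent of $S_{T,\hat z}$. The exceptional event contributes $o(1)$ to the scaled risk.

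Put $\bar\rho=\rho[\min\{1,z(u)+3/n\}]$. By convexity, the scaled risk is at most

$$
\max_\pm\mathbb E|X_T\pm\bar\rho|+\epsilon+o(1),
$$

uniformly in $\theta$. Along any sequence on which $u$ converges, Lemma A.1 and uniform integrability bound the upper limit of the maximum by $G\{(1+\epsilon)V(u),\bar\rho\}$, evaluated at the limit point. Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Lemma A.3 (Lower transfer).** *Suppose that for all $m$, $z\in(0,1]$ and $\epsilon>0$ there are random sequences $\vartheta_T^\pm$ supported on $j>m$, numbers $c_T$, and $a\ge\{\rho(z)-\epsilon\}_+$ such that:*

1. *$\Pr(\|\vartheta_T^\pm\|_\beta^2\le zL^2)\to1$;*
2. *the two mixture laws of the observations at $m<j\le k_T$ have total variation distance tending to zero;*
3. *$\sqrt T\{Q(\vartheta_T^\pm)-c_T\}\to\pm a$ in probability.*

*Then $\liminf_T\sqrt TR_F^*(T)\ge\mathcal H[\rho]$.*

*Proof.* We use Lemma B.3 of Zhu et al. (2026), which states the following. Take a scalar LAN model with unit information and local parameter $t$, an unobserved fair sign $\sigma$, and numbers $v>0$, $a\ge0$, $\epsilon>0$. Then some finitely supported prior for $t$, independent of $\sigma$, has limiting Bayes absolute risk at least $G(v,a)-\epsilon$ for the target $vt+\sigma a$.

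Fix $u$ supported on $j\le m$ and $0<z<z(u)$. Put $v^2=\sum_{j\le m}q_j^2/I(u_j)$ and $\zeta_j=q_j1\{j\le m\}/\{vI(u_j)\}$. The submodel $u+t\zeta/\sqrt T$ is LAN with unit information, and $Q(\zeta)=v$. Draw $(t,\sigma)$ from the prior above and set

$$
\theta=u+t\zeta/\sqrt T+\vartheta_T^\sigma.
$$

By condition 1, $\Pr(\theta\in\Theta)\to1$.

Given an estimator $\hat Q$, let $\hat Z$ be the projection of $\sqrt T\{\hat Q-Q(u)-c_T\}$ on a compact interval containing all values $vt\pm a$. Boundedness and condition 3 give

$$
\mathbb E|\hat Z-vt-\sigma a|\le\sqrt T\sup_{\Theta}\mathbb E_\theta|\hat Q-Q(\theta)|+o(1).
$$

By condition 2, the left side changes by $o(1)$ if the observations beyond $m$ are always generated from $\vartheta_T^+$. They are then independent of $(t,\sigma)$, so the left side is at least $G(v,a)-\epsilon-o(1)$.

Let $\epsilon\to0$, $m\to\infty$ and $z\uparrow z(u)$. Finitely supported interior points are dense in $\Theta$ for $\|\cdot\|_\beta$, and $V$ is continuous, which finishes the proof. ∎

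For finite $k_T$, the *omitted extremizers* of energy $zL^2$ are the two sequences of that energy proportional to $\pm q_jj^{-2\beta}1\{j>k_T\}$. Their target values are $\pm B_{k_T}\sqrt z$. For $k_T=\infty$ we take them to be zero. With this choice, Lemma A.3 recovers the lower bound of Zhu et al.:

$$
\liminf_T\sqrt TR_F^*(T)\ge H(b)\quad\text{for every regular channel.}\tag{A.2}
$$

## B Band-limited estimators and priors

### B.1 Unbiased estimation

Fix a real, even Schwartz function $K$ with $\int K=1$ and Fourier transform supported in $[-1,1]$. Let $h$ be compactly supported and $C^1$, with $|h'(x)-h'(y)|\le Cw(|x-y|)$. Put $h_\delta(x)=\int h(x-\delta y)K(y)\,dy$. Since $\int yK(y)\,dy=\int K'=0$ and $w(\delta|y|)\le(1+|y|)w(\delta)$,

$$
\|h-h_\delta\|_\infty\le C\delta w(\delta),\qquad\|h_\delta'\|_\infty\le C,\qquad\|h_\delta''\|_\infty\le Cw(\delta)/\delta.\tag{B.1}
$$

Consider two sampling schemes, each with a parameter $v>0$.

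- **Gaussian.** Observe $Y\sim N(\mu,v)$, and put $Z_\omega=\exp(i\omega Y+v\omega^2/2)$.
- **Bounded.** Observe $N\sim\operatorname{Pois}(1/v)$ independent copies $\psi_1,\ldots,\psi_N$ of a variable in $[-1,1]$ with mean $\mu$, and put $Z_\omega=\prod_{n\le N}(1+iv\omega\psi_n)$.

The first is the construction of Zhou and Li (2019). The second is the familiar Poisson product estimator of an exponential (see, for example, Beskos et al., 2006).

**Lemma B.1 (Variance of a band-limited estimator).** *Let $F(x)=\int e^{i\omega x}\,\Xi(d\omega)$ be real, where $\Xi$ is a finite complex measure on $[-1/\delta,1/\delta]$. In either scheme, $\hat F=\int Z_\omega\,\Xi(d\omega)$ is real and unbiased for $F(\mu)$, and*

$$
\operatorname{var}\hat F\le v\|F'\|_\infty^2+v^2\|F''\|_\infty^2\,e^{v/\delta^2}.
$$

*Proof.* We have $Z_{-\omega}=\bar Z_\omega$ and $\mathbb EZ_\omega=e^{i\omega\mu}$. Moreover,

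$$
\mathbb EZ_\omega\bar Z_{\omega'}=\exp\{i(\omega-\omega')\mu+v'\omega\omega'\},
$$

where $v'=v$ in the first scheme and $v'=v\,\mathbb E\psi_1^2\le v$ in the second. Expanding $e^{v'\omega\omega'}$ gives $\operatorname{var}\hat F=\sum_{l\ge1}v'^{\,l}F^{(l)}(\mu)^2/l!$. Bernstein's inequality gives $\|F^{(l)}\|_\infty\le\delta^{2-l}\|F''\|_\infty$ for $l\ge2$, and the bound follows. ∎

Take $F=h_{2\delta_j}$ and $v\le2/T$, and call $\hat F$ the *corrected estimator* of $h(\mu)$ at coordinate $j$. Its variance is at most $CT^{-1}\{1+\ell_je^{\ell_j/2}w(\delta_j)^2\}$. The sequence $|q_j|\ell_j^{3/2}e^{\ell_j/2}$ is bounded, so

$$
|\text{bias}|\le C\delta_jw(\delta_j),\qquad q_j^2\operatorname{var}\hat F\le\frac{Cq_j^2}{T}+\frac{Cw(T^{-1/2})}{\sqrt T}\,|q_j|\delta_jw(\delta_j).\tag{B.2}
$$

### B.2 Indistinguishable priors

Every $\nu\in\mathcal N$ annihilates polynomials of degree at most two. Let $\pi_0$ be the point mass at zero. Let $\chi$ have density $(2/\pi)(1+x^2)^{-2}$, whose second moment is one. For $0<\eta<1$, define probability measures

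$$
\pi^\pm=(1-\eta)\{|\nu|\pm\nu+(1-\|\nu\|)\pi_0\}+\eta\chi.\tag{B.3}
$$

They have equal means and equal second moments, the latter at most $M(\nu)+\eta$. Their difference is $2(1-\eta)\nu$.

**Lemma B.2 (Closeness and separation).**

*(a) For $\Omega\ge1$, the laws of $X/\Omega+Z$, with $X\sim\pi^\pm$ independent of $Z$, have squared Hellinger distance at most $C\Omega^6e^{-\Omega^2}$. Here $C$ depends only on $\nu$ and $\eta$.*

*(b) There are $\nu_0\in\mathcal N$ and $c>0$ such that*

$$
\int\Big(\int_0^{x_+}f\Big)\,\nu_0(dx)\ge cf(1)
$$

*for every continuous, concave, nondecreasing $f$ on $[0,\infty)$ with $f(0)=0$.*

*Proof.* (a) The difference $D$ of the two densities has Fourier transform $2(1-\eta)\hat\nu(\omega/\Omega)e^{-\omega^2/2}$. This vanishes on $[-\Omega,\Omega]$, and $\hat\nu$ has two bounded derivatives. By Plancherel's identity,

$$
\int(1+y^2)^2D(y)^2\,dy\le C\int_\Omega^\infty\omega^4e^{-\omega^2}d\omega\le C\Omega^3e^{-\Omega^2}.
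$$

The component $\eta\chi$ makes both densities at least $c\,\Omega^{-3}(1+y^2)^{-2}$. The stated bound therefore holds for the chi-square divergence, which dominates the squared Hellinger distance.

(b) Take a nonzero, real, even Schwartz function $\Phi$ whose Fourier transform is nonnegative and vanishes on $[-1,1]$. It has a strict global maximum at zero, with $\Phi(0)>0$ and $\Phi''(0)<0$. Thus, for small $x_0>0$,

$$
\Phi(x_0)-\Phi(x_0+a)\ge c\min(a,1)\qquad(0<a\le\infty).
$$

Let $\nu_0(dx)=-\Phi'''(x+x_0)\,dx$, with $\Phi$ scaled so that $\|\nu_0\|=1$. Two integrations by parts turn the integral in (b) into $-\int_0^\infty f'(x)\Phi'(x+x_0)\,dx$. The nonincreasing function $f'\ge0$ is a positive mixture of indicators $1_{[0,a]}$. The last display therefore bounds the integral below by $c\int_0^1f'=cf(1)$. ∎

### B.3 Prescribed information

We add length to the mean curve by a fast spiral, as in Nash (1954). Put $g_2=0$ on $(-\infty,0]$, where $g'=1$. For $x\in[2^{-n-1},2^{-n}]$, $n\in\mathbb Z$, put

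$$
g_2'(x)=\{1-g'(x)^2\}^{1/2}\exp(2\pi iN_n2^{n+1}x).
$$

By the Riemann–Lebesgue lemma, choose the integer $N_n$ so large that the integral of $g_2'$ over every subinterval has absolute value at most $2^{-|n|-2}\exp(-2^{n+1})$. The phase factor equals one at the endpoints, and the amplitude tends to zero at the origin. Hence $g_2$ is $C^1$, and summing over the intervals gives (2).

We use the following consequence for both cusp channels.

> **(P)** If a random sequence $\vartheta_T$ satisfies $\mathbb E\|\vartheta_T\|_2^2=O(T^{-c})$ for some $c>0$, then replacing $g_2$ by zero changes the mixture law of the data by $o(1)$ in total variation.

Indeed, (2) gives $T\sum_j|g_2\{\tau(\vartheta_{T,j})\}|^2\le C_NT\|\vartheta_T\|_2^{2N}$ for every $N\ge1$. For large $N$ this tends to zero in probability. The total variation distance between Gaussian laws with identity covariance is at most the distance between their means.

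## C Attainability boundary: proofs

Every sequence $a$ admissible in (3) satisfies

$$
\|a\|_2^2\le CT^{-2\beta/(2\beta+1)}.\tag{C.1}
$$

To see this, use $a_j\le T^{-1/2}$ for $j\le T^{1/(2\beta+1)}$, and the Sobolev constraint for larger $j$.

### C.1 Proof of Theorem 1(a)

*Reduction to a mean parameter.* Center and scale a truncated score at zero. This gives $|\psi|\le1$ whose mean satisfies $\mu(0)=0$ and $\mu'>0$ on some interval $[-t_0,t_0]$. By (A.1), $\mu'$ has modulus $Cw$. Extending $\mu^{-1}$ linearly and multiplying by a smooth cutoff gives a function $h$ as in Section B.1. If $Lm^{-\beta}\le t_0$, then $\theta_j=h\{\mu(\theta_j)\}$ for all $j>m$.

*The estimator.* Write $D_T=D_T(w)$, which is positive and finite, and put

$$
A=\{m<j\le k':\ |q_j|w(\delta_j)/\delta_j\ge2D_Tj^{2\beta}/L^2\}.
$$

For $j\in A$, use the corrected estimator in the bounded scheme with $v=2/T$ and independent Poisson counts. For the other $j\in(m,k']$, use $h'(0)$ times the sample mean of $\psi$. This has variance at most $C/T$ and bias at most $C|\theta_j|w(|\theta_j|)$. Let $S_T$ be the $q$-weighted sum of these estimators.

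If some Poisson count exceeds $T$, report zero instead. This has probability at most $k'e^{-cT}$, and the target is bounded. It therefore suffices to analyze $S_T$ with an unlimited supply of draws.

*Bias.* We claim that the sequence $(\delta_j1\{j\in A\})$ lies in $\Theta$. Otherwise some multiple of it by $t<1$ has Sobolev norm $L$, and then

$$
D_T\ge t^2\sum_{j\in A}|q_j|\delta_jw(\delta_j)\ge\frac{2D_T}{L^2}\,t^2\sum_{j\in A}j^{2\beta}\delta_j^2=2D_T,
$$

a contradiction. Hence $\sum_{j\in A}|q_j|\delta_jw(\delta_j)\le D_T$.

Now consider $\sum|q_j||\theta_j|w(|\theta_j|)$ over $(m,k']\setminus A$. The terms with $|\theta_j|\le\delta_j$ total at most $D_T$. Since $w(x)/x$ is nonincreasing, each other term is at most

$$
|q_j|\theta_j^2w(\delta_j)/\delta_j\le2D_Tj^{2\beta}\theta_j^2/L^2.
$$

These terms total at most $2D_T$. Thus, when $\sum_{j>m}j^{2\beta}\theta_j^2\le zL^2$, the bounds (B.2) give

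$$
|\mathbb ES_T-Q_{>m}(\theta)|\le CD_T+B_{k'}\sqrt z,\qquad\operatorname{var}S_T\le\frac CT\sum_{j>m}q_j^2+\frac{CD_T}{\sqrt T},
$$

with $C$ independent of $m$.

Using Lemma A.1 on the first $m$ coordinates proves the rate. If $\sqrt TD_T\to0$ and $\sqrt TB_{k_T}\to b$, then large $m$ verifies Lemma A.2 with $\rho(z)=b\sqrt z$. Together with (A.2), this proves (1). ∎

### C.2 Proof of Theorem 1(b) and (c)

Choose a finitely supported sequence $a$, admissible in (3), whose value is at least $D_T/2$. Form $\pi^\pm$ from $\nu_0$ with $\eta=1/2$. Under the sign $\pm$, draw independent $X_j\sim\pi^{\pm\operatorname{sgn}q_j}$ and put

$$
\vartheta_j^\pm=g^{-1}(\epsilon a_jX_j),\qquad0<\epsilon\le1/2.
$$

Since $|g^{-1}(x)|\le2|x|$,

$$
\mathbb E\|\vartheta^\pm\|_\beta^2\le C\epsilon^2L^2,\qquad\operatorname{var}Q(\vartheta^\pm)\le C\|q\|_2^2/T.
$$

Apply Lemma B.2(b) with $f(y)=w(\epsilon a_jy)$. The two means of $Q$ differ by at least

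$$
c\sum_j|q_j|\epsilon a_jw(\epsilon a_j)\ge c\epsilon^2D_T/2.
$$

Under $P^w$, the scaled sufficient statistic at a coordinate with $a_j>0$ is $X_j/\Omega_j+Z_j$, where $\Omega_j=(\epsilon a_j\sqrt T)^{-1}\ge\sqrt{\ell_j}/\epsilon$. By Lemma B.2(a), the squared Hellinger distance between the mixtures is at most

$$
C\sum_je^{-\ell_j/(2\epsilon^2)}\le Ce^{2-1/(2\epsilon^2)}\|q\|_2^2.
$$

Fix $\epsilon$ so that the total variation distance and $\Pr(\vartheta^\pm\notin\Theta)$ are at most $1/8$. By (C.1) and (P), the distance under $P^{w,1}$ is at most $1/4$ for large $T$.

Consider any estimator. Under one of the two mixtures, with probability at least $3/8$, it misses the corresponding mean of $Q$ by half the difference of the means or more. By Chebyshev's inequality, $Q$ is within $CT^{-1/2}$ of its mean with probability at least $7/8$. So with probability at least $1/8$, the parameter lies in $\Theta$ and the error is at least $cD_T-CT^{-1/2}$. The constants depend only on $\|q\|_2$.

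The omitted extremizers give $R_F^*(T)\ge B_{k_T}$, and (A.2) gives $R_F^*(T)\ge R_E^*(T)\ge cT^{-1/2}$ for large $T$. This completes (b).

Sufficiency in (c) is part (a). For necessity, suppose $\limsup\sqrt TD_T(w)>0$, and put $w_n=\min(nw,1)$. The channel $P^{w_n}$ is $w$-smooth, and $D_T(w_n)=nD_T(w)$ for large $T$. Its information is at least $1/4$, so $H(b)\le2c_0\|q\|_2+b$ for every $n$. For any fixed $b$ and large $n$, part (b) gives $\limsup\sqrt TR_F^*(T)>H(b)$. ∎

### C.3 Proof of Corollary 3

(a) Let $\delta\asymp(T\log T)^{-1/2}$, $J=\delta^{-2/(2\beta+1)}$ and $r=\beta+\gamma-1/2$. Then $d(\delta)=J^{1-\gamma}\delta w(\delta)$. For fixed $0<\xi\le1$ and large $T$,

$$
\sum_{j\le\xi J}|q_j|\delta_jw(\delta_j)\le C\xi^{1-\gamma}d(\delta),\qquad\sup_{\theta\in\Theta}\sum_{j>J/\xi}|q_j||\theta_j|w(|\theta_j|)\le C\xi^rd(\delta),\tag{C.2}
$$

with $C$ independent of $\xi$. Both bounds start from $xw(x)\le\delta w(\delta)\{x/\delta+(x/\delta)^2\}$.

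For the first, use $(\delta_j/\delta)^2\asymp\log T/\log(j+1)$ and $\sum_{j\le n}j^{-\gamma}/\log(j+1)\le Cn^{1-\gamma}/\log n$. For the second, use $\sum_{j>n}|q_j\theta_j|\le Cn^{-r}$ and $\sum_{j>n}|q_j|\theta_j^2\le Cn^{-\gamma-2\beta}$, together with $\delta^{-1}=J^{\beta+1/2}$.

Taking $\xi=1$ gives $D_T\le Cd(\delta)$. The choice $a_j=c\delta1\{j\le J\}$ is admissible for small $c$ and gives the reverse bound. Finally,

$$
\sqrt T\,d(\delta)\asymp\frac{w(\delta)}{\delta^{\alpha_*}\sqrt{\log(1/\delta)}}.
$$

Theorem 1 and the monotonicity of $w$ give the remaining assertions.

(b) Let $w(x)=\min(x^\alpha,1)$ with $\alpha=1/(2\beta+1)$. By (C.1) and Cauchy–Schwarz, for every $m$,

$$
\sqrt TD_T\le T^{-\alpha/2}\sum_{j\le m}|q_j|+C\Big(\sum_{j>m}q_j^2\Big)^{1/2}.
$$

Hence $\sqrt TD_T\to0$. Sharpness follows from (a), because $\alpha_*\uparrow1/(2\beta+1)$ as $\gamma\downarrow1/2$. ∎

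## D Exact risk: duality and proof of Theorem 4

### D.1 The extremal problem

Call the objective and the constraint integral in (5) the *value* and the *energy* of a profile. Let $\Gamma(E)$ be the supremum of the values at energy at most $E$. Dilating $y$ by $t$ multiplies the value by $t^{1-\gamma}$ and the energy by $t^{2\beta+1}$. Hence

$$
\Gamma(E)=\kappa E^{\alpha_*/2}.
$$

For $\lambda>0$, put

$$
\Gamma^*(\lambda)=\sup_{E\ge0}\{\Gamma(E)-\lambda E\},\qquad\Psi(\lambda)=\sup_{\nu\in\mathcal N}\Big\{\int\varphi\,d\nu-\lambda M(\nu)\Big\}.
$$

The function $\Delta=\varphi-K*\varphi$ is bounded, because $\varphi'$ is $\alpha$-Hölder. For $\nu\in\mathcal N$ we have $K*\nu=0$, so $\int\Delta\,d\nu=\int\varphi\,d\nu$. Let $\mathcal T$ be the real span of the functions $\cos\omega x$ and $\sin\omega x$ with $|\omega|\le1$.

**Lemma D.1 (Duality).** *We have $0<\kappa<\infty$. For every $\lambda>0$,*

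$$
\inf_{f\in\mathcal T}\sup_x\{|\Delta(x)-f(x)|-\lambda x^2\}=\Psi(\lambda).
$$

*Proof.* Positivity follows from Lemma B.2(b) with $f(x)=x^\alpha$. For finiteness, use

$$
\Big|\int\varphi\,d\nu\Big|\le\min\{\|\Delta\|_\infty,\ M(\nu)^{1/2}+M(\nu)\}.
$$

The first bound controls the integral over $y\le1$. The second, with Cauchy–Schwarz and the energy constraint, controls the integral over $y>1$.

For the identity, work in the Banach space of continuous $f$ with $f(x)=o(x^2)$ at infinity, normed by $\sup_x|f(x)|/(1+x^2)$. Its dual consists of the finite signed measures with $M(\nu)<\infty$. The functional $p(f)=\sup_x\{|f(x)|-\lambda x^2\}$ is finite, convex and lower semicontinuous, hence continuous. Its conjugate is

$$
p^*(\nu)=\sup_{t\ge0}\Big\{\sup_{|f|\le t+\lambda x^2}\int f\,d\nu-t\Big\}=\sup_{t\ge0}\{t\|\nu\|+\lambda M(\nu)-t\}.
$$

This equals $\lambda M(\nu)$ if $\|\nu\|\le1$, and is infinite otherwise. Fenchel duality gives

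$$
\inf_{f\in\mathcal T}p(\Delta-f)=\sup_{\nu\perp\mathcal T}\Big\{\int\Delta\,d\nu-p^*(\nu)\Big\}=\Psi(\lambda).\qquad∎
$$

### D.2 Local form of the channel

For $P^w$, take $\tau(t)=t$ and $g_2=0$. In both channels, the sample mean of the first component is $Y_j\sim N(\mu_j,1/T)$, where $\theta_j=h(\mu_j)$ and $h=(g\circ\tau)^{-1}$. The derivative $h'$ is bounded and has modulus $Cw$. Near zero, $h'(\mu)=1+w(\mu_+)+O(|\mu|)$.

Regular variation with index $\alpha<1$ gives $\delta/w(\delta)\to0$. Therefore, as $\delta\downarrow0$,

$$
\varphi_\delta(x):=\frac{h(\delta x)-\delta x}{\delta w(\delta)}\to\varphi(x)\ \text{ locally uniformly},\qquad|\varphi_\delta(x)|\le C(|x|+x^2).\tag{D.1}
$$

Below, $\delta=(1\pm\epsilon)\delta_\star$ with $0<\epsilon<1/2$, and $J=\delta^{-2/(2\beta+1)}$. Then

$$
e^{1/(T\delta^2)}=J^{(1\pm\epsilon)^{-2}+o(1)},\qquad\frac{d(\delta)}{d(\delta_\star)}\to(1\pm\epsilon)^{1+\alpha-\alpha_*}.\tag{D.2}
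$$

Also $k_T\ge cT^{1/(2r)}$ and $2r<2\beta+1$, so $k'/J\to\infty$.

### D.3 Upper bound

Multiply $h$ by a smooth cutoff equal to one on $(g\circ\tau)([-L,L])$. This preserves (D.1) and makes (B.1) available. The function

$$
\Delta_\delta(x)=\frac{(h-h_\delta)(\delta x)}{\delta w(\delta)}=(\varphi_\delta-K*\varphi_\delta)(x)
$$

is uniformly bounded and converges locally uniformly to $\Delta$. Hence

$$
\sup_x\frac{|\Delta_\delta(x)-\Delta(x)|}{1+x^2}\to0.\tag{D.3}
$$

Fix $m$, $\lambda>0$ and $0<\xi<1$, and take $\delta=(1+\epsilon)\delta_\star$.

*Outer ranges.* For $m<j\le\xi J$, use the corrected estimator in the Gaussian scheme. For $J/\xi<j\le k'$, use $Y_j$. By (B.2) and (C.2), these ranges contribute bias at most $C(\xi^{1-\gamma}+\xi^r)d(\delta)$. Their variance is at most

$$
CT^{-1}\sum_{j>m}q_j^2+o\{T^{-1/2}d(\delta)\}.
$$

*Middle range.* Partition $(\xi,1/\xi]$ into finitely many intervals $\mathcal I_l$, and put

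$$
a_l=\int_{\mathcal I_l}y^{-\gamma}dy,\qquad\lambda_l=\frac{\lambda}{a_l}\int_{\mathcal I_l}y^{2\beta}dy.
$$

Take the partition so fine that $\lambda_ly^{-\gamma}\le(1+\epsilon)\lambda y^{2\beta}$ on $\mathcal I_l$. One measure from $\mathcal N$ on each interval defines a profile, so

$$
\sum_la_l\Psi(\lambda_l)\le\Gamma^*(\lambda).
$$

By Lemma D.1, choose $f_l\in\mathcal T$ with

$$
|\Delta(x)-f_l(x)|\le\Psi(\lambda_l)+\lambda_lx^2+\epsilon\Big/\sum_ia_i\qquad\text{for all }x.
$$

For $j/J\in\mathcal I_l$, use the unbiased estimator of

$$
F_l(\mu_j)=h_\delta(\mu_j)+\delta w(\delta)f_l(\mu_j/\delta).
$$

With $x_j=\mu_j/\delta$, its absolute bias for $\theta_j$ is $\delta w(\delta)|\Delta_\delta(x_j)-f_l(x_j)|$.

Let $E$ be the Sobolev energy of $\theta$ in the middle range. There $\mu_j=\{1+o(1)\}\theta_j$ uniformly. Since $J^{2\beta+1}\delta^2=1$, summing over this range gives

$$
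J^{-1}\sum_j(j/J)^{2\beta}x_j^2=\{1+o(1)\}E.
$$

Multiply the biases by $|q_j|\sim J^{-\gamma}(j/J)^{-\gamma}$, sum, and use (D.3). Uniformly on $\Theta$, the bias from the middle range is at most

$$
d(\delta)\{\Gamma^*(\lambda)+(1+\epsilon)\lambda E+\epsilon+o(1)\}.
$$

We have $\|F_l'\|_\infty=O(1)$ and $\|F_l''\|_\infty=O\{w(\delta)/\delta\}$. By Lemma B.1 and (D.2), the variance from this range is

$$
O\big[J^{1-2\gamma}\{T^{-1}+\delta^2w(\delta)^2(\log T)^2e^{1/(T\delta^2)}\}\big]=o\{T^{-1}+d(\delta)^2\}.
$$

*Combination.* Given $\lambda,\epsilon'>0$, take $\epsilon$ and $\xi$ small. We obtain an estimator of $Q_{>m}$ with variance at most

$$
CT^{-1}\sum_{j>m}q_j^2+o(T^{-1}+B_T'^2),
$$

where $C$ does not depend on $m$, $\lambda$ or $\epsilon'$. When $\sum_{j>m}j^{2\beta}\theta_j^2\le zL^2$, its bias is eventually at most

$$
\max_{z_1+z_2=z}\big[B_{k'}z_1^{1/2}+d(\delta_\star)\{\Gamma^*(\lambda)+\lambda L^2z_2+\epsilon'\}\big].\tag{D.4}
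$$

As $\lambda$ varies, $z_2\mapsto\Gamma^*(\lambda)+\lambda L^2z_2$ runs through the tangents to $\kappa L^{\alpha_*}z_2^{\alpha_*/2}$ at positive points.

In case (a) with $b'>0$, the maximizer in (6) has $z_2>0$. Choose the tangent at that point. Replacing the power by this tangent preserves concavity, and it preserves the value and derivative at the maximizer. So it preserves the maximum. If $b'=0$, choose any $\lambda$. In both cases, $\sqrt T$ times (D.4) has upper limit at most $\rho_{b,b'}(z)+C\epsilon'$. Lemma A.2 gives the upper bound.

In case (b), take $m=0$, $z=1$ and the tangent at $z_2=1$. Both $B_{k'}$ and the standard deviation are $o(B_T')$. Hence $\limsup R_F^*(T)/B_T'\le1$.

### D.4 Lower bound

If $b'=0$, use (A.2). Otherwise fix $z=z_1+z_2$ with $z_2>0$. Choose a profile with energy below $z_2L^2$ and positive value $v_0>\Gamma(z_2L^2)-\epsilon$. Take $\delta=(1-\epsilon)\delta_\star$.

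For each $j$ with $j/J$ in a step of the profile, form $\pi^\pm$ from $\nu_{j/J}$ by (B.3). Choose $\eta<\epsilon$ so small that replacing $M(\nu_y)$ by $M(\nu_y)+\eta$ on the steps keeps the energy below $z_2L^2$. Draw independent $X_j\sim\pi^{\pm\operatorname{sgn}q_j}$, and put $\vartheta_j^\pm=h(\delta X_j)$, using $h$ without the cutoff. Set the other coordinates to zero. For large $T$, the support lies beyond any fixed $m$ and below $k_T$.

*Energy.* We have $\mathbb E\sum_j\delta^2X_j^2=O(J\delta^2)=O(T^{-c})$. Thus $\vartheta_j^\pm=\{1+o_P(1)\}\delta X_j$ uniformly in $j$, and

$$
\|\vartheta^\pm\|_\beta^2=\{1+o_P(1)\}\,J^{-1}\sum_j(j/J)^{2\beta}X_j^2.
$$

Only finitely many laws occur, and the weights are bounded. By the weak law of large numbers, the energy converges in probability to a number below $z_2L^2$.

*Closeness.* Put $\Omega^2=1/(T\delta^2)$. By Lemma B.2(a) and (D.2), the two mixture laws of $(Y_j)$ have squared Hellinger distance $O(J\Omega^6e^{-\Omega^2})\to0$. Property (P) accounts for the other two components.

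*Separation.* Since $h$ is Lipschitz, $\operatorname{var}Q(\vartheta^\pm)=O(\delta^2)=o(1/T)$. By (D.1) and dominated convergence, half the difference of the two means of $Q$ is

$$
(1-\eta)\,\delta w(\delta)\sum_j|q_j|\int\varphi_\delta\,d\nu_{j/J}\sim(1-\eta)\,v_0\,d(\delta).\tag{D.5}
$$

Let $c_T$ be the midpoint of these means.

In case (a), add the omitted extremizers of energy $z_1L^2$ with matching signs. The three conditions of Lemma A.3 then hold. By (D.2) and (D.5), the resulting separation $a$ tends to $bz_1^{1/2}+b'z_2^{\alpha_*/2}$ as $\epsilon\to0$. Taking the maximizing split in (6) gives $\liminf\sqrt TR_F^*(T)\ge H(b,b')$.

In case (b), take $z_2=1$. Then $\{Q(\vartheta^\pm)-c_T\}/B_T'\to\pm a$ in probability, where $a\to1$ as $\epsilon\to0$. Given an estimator $\hat Q$, let $\hat Z$ be the projection of $(\hat Q-c_T)/B_T'$ on $[-a,a]$. We have $|\hat Z-a|+|\hat Z+a|=2a$, and the two mixtures merge in total variation. As in Lemma A.3, this gives $\liminf R_F^*(T)/B_T'\ge a$. Letting $\epsilon\to0$ completes the proof of Theorem 4. ∎
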